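# Sharp Generalization Rates for Decentralized Learning with Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the test loss of decentralized gradient descent (DGD) on separable data. For convex, smooth and self-bounded losses, we show that after $T$ steps DGD satisfies the known bound for centralized gradient descent, with the sample size $n$ replaced by an effective sample size $n_T$. This quantity is determined by the return probabilities of the random walk on the network. The bound holds at the last iterate, for a constant step size $\eta$ that does not depend on the spectral gap, and it has no consensus-error term. For Lipschitz classification losses we also prove a lower bound. In particular, for logistic regression with margin $\gamma$ on a lazy vertex-transitive network, the worst-case expected test loss is
$$\Theta\Big(\frac{\log^2(\gamma^2\eta T)}{\gamma^2\eta T}+\frac{\log(\gamma^2\eta T)}{\gamma^2 n_T}\Big),$$
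with absolute constants. The rate $\tilde O(T^{-2/3}+1/n)$ of Taheri and Thrampoulidis thus improves to $\tilde O(1/T+1/n)$ on every fixed connected network, and the remaining cost of decentralization is identified.

## 1 INTRODUCTION

### 1.1 Motivation

Consider $N$ agents that hold $m$ samples each. The $n=mN$ samples $x_1,\dots,x_n$ are drawn i.i.d. from a distribution $\mathcal D$. Let $\ell(i)$ be the agent that holds $x_i$, and let $\hat F_\ell(w)=\frac1m\sum_{i:\ell(i)=\ell}f(w,x_i)$. Given a mixing matrix $A$, DGD [6] runs
$$w_\ell^{(t+1)}=\sum_{k=1}^N A_{\ell k}w_k^{(t)}-\eta\nabla\hat F_\ell(w_\ell^{(t)}),\qquad w_\ell^{(0)}=0. \tag{1}$$
We want to bound the test loss $F(w)=\mathbb E_{x\sim\mathcal D}f(w,x)$ of the local models and of their average $\bar w^{(T)}$.

Taheri and Thrampoulidis [15] gave the first such bounds for separable data. Their Theorem 3 covers convex, smooth, self-bounded and realizable losses. It takes $\eta$ of order $1/\sqrt T$ and, for the logistic loss, gives a time-averaged test loss of $\tilde O(1/\sqrt T+1/n)$. For exponential tails, their Theorem 4 and Remark 5 sharpen this to
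$$\mathbb E F(\bar w^{(T)})=\tilde O\Big(\frac1{\eta T}+\frac1n+\eta^2\Big), \tag{2}$$
which is $\tilde O(T^{-2/3}+1/n)$ for the best $\eta$. In both results the step size must shrink with the spectral gap of $A$. Centralized gradient descent (GD) attains $\tilde O(1/T+1/n)$ [11, 12, 13].

The term $\eta^2$ in (2) comes from the consensus error. We ask whether it is necessary and, if it is not, what the network does cost.

**Contributions.** In Section 2.1 we prove the centralized bound, with $n$ replaced by $n_T$, for all losses covered by [15, Theorem 3]. This needs positive self-weights. A second theorem needs none: it removes the consensus term for every mixing matrix and step size allowed in [15, Theorem 3].

In Section 2.2 we give a sharper bound for Lipschitz classification losses, including logistic, stretched-exponential and polynomial tails.

In Section 2.3 we prove a lower bound, which matches up to constants on all vertex-transitive networks. It shows, for example, that on a ring the test loss contains a term of order $1/(m\sqrt T)$.

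### 1.2 Further related works

**Decentralized learning.** Stability bounds for decentralized SGD appear in [2, 10, 14, 17, 19, 20]. Richards and Rebeschini [10] and Le Bars et al. [2] bound the gap between the test loss and the global training loss independently of the graph. We borrow their agent-wise stability recursion, including the use of self-weights from [2]. Zeng and Lei [19] remove the Lipschitz assumption and obtain fast rates under low noise. For least squares, [9] shows that the network stops mattering when agents hold enough samples. Vogels et al. [16] measure topology by an effective number of neighbors, which is similar in spirit to $n_T$ but concerns stochastic gradient noise. We know of no earlier matching, graph-dependent bounds on the test loss for separable data. We also use the view of DGD as GD on a penalized objective, due to Yuan et al. [18].

**GD on separable data.** The self-boundedness and realizability framework, and the leave-one-out argument we use, are due to Schliserman and Koren [11], building on [3]. In [12] they prove tight centralized bounds for classes of smooth losses. Our hard distribution adapts their idea of rare examples that oppose a common one. Section 2.2 uses the perceptron argument [8], as applied to logistic regression in [1].

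**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms. The matrix $W^{(t)}\in\mathbb R^{N\times d}$ has rows $w_\ell^{(t)}$. A bar denotes the average over agents. The relation $\asymp$ means equality up to constant factors. We set
$$F_{\rm loc}^{(t)}=\frac1N\sum_\ell F(w_\ell^{(t)}),\qquad \hat F_{\rm loc}^{(t)}=\frac1N\sum_\ell\hat F_\ell(w_\ell^{(t)}).$$
By convexity, $F(\bar w^{(t)})\le F_{\rm loc}^{(t)}$. Upper bounds on $F_{\rm loc}^{(t)}$ and lower bounds on $F(\bar w^{(t)})$ therefore apply to both quantities.

## 2 MAIN RESULTS

**Assumption 1 (Mixing matrix).** $A$ is symmetric and entrywise nonnegative, and its rows sum to one.

Let $1=\lambda_1\ge\dots\ge\lambda_N$ be its eigenvalues, and put
$$a=\min_\ell A_{\ell\ell},\qquad \lambda=\max_{j\ge2}|\lambda_j|,\qquad\theta=\min\{1,1+\lambda_N\}.$$
Then $\theta\ge1-\lambda$, and $\theta\ge a$ by Gershgorin's theorem. If $A$ is lazy, meaning $a\ge1/2$, then $\theta=1$.

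The next three assumptions are those of [11, 15]. They are required for every $x$ in the support of $\mathcal D$.

**Assumption 2 (Convexity and smoothness).** $f(\cdot,x)$ is nonnegative, convex and $L$-smooth.

**Assumption 3 (Self-boundedness).** $\|\nabla f(w,x)\|\le c\,f(w,x)^\alpha$ for some $c>0$ and $\alpha\in[1/2,1]$.

**Assumption 4 (Realizability).** For each $\varepsilon>0$ there is a point $u$ with $\|u\|\le\rho(\varepsilon)$ and $f(u,x)\le\varepsilon$ for all $x$.

Throughout, we fix a horizon $T\ge1$ and any $\varepsilon>0$, and write
$$R^2=\rho(\varepsilon)^2+\eta T\varepsilon .$$

The entry $(A^t)_{\ell\ell}$ is the probability that the random walk with transition matrix $A$, started at $\ell$, is at $\ell$ after $t$ steps. Let $\pi_t=\max_\ell(A^t)_{\ell\ell}$ and $G_\ell=\sum_{t=0}^{T-1}(A^t)_{\ell\ell}$. We define the **effective sample sizes**
$$n_T=\frac{mT}{\sum_{t=0}^{T-1}\pi_t},\qquad \tilde n_T=\frac1N\sum_{\ell=1}^N\frac{mT}{G_\ell}.$$
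They are equal when every power of $A$ has constant diagonal, as is the case for vertex-transitive $A$. In general (see Appendix D),
$$m\le n_T\le\tilde n_T\le n,\qquad \frac1{n_T}\le\frac1n+\frac1{mT(1-\lambda)}. \tag{3}$$

Our first lemma compares the test loss of each agent with its training loss on its own data. No consensus error appears.

**Lemma 1 (Key lemma).** *Let Assumptions 1 and 2 hold, and let $0<\eta\le a/(2L)$. For $\ell=\ell(i)$ define*
$$\delta_i=\frac\eta m\sum_{t=0}^{T-1}(A^{T-1-t})_{\ell\ell}\,\|\nabla f(w_\ell^{(t)},x_i)\|.$$
*Then*
$$\mathbb EF_{\rm loc}^{(T)}\le4\,\mathbb E\hat F_{\rm loc}^{(T)}+\frac{3L}n\sum_i\mathbb E\delta_i^2 .$$
*If $f(\cdot,x)$ is also 1-Lipschitz, then $\mathbb EF_{\rm loc}^{(T)}\le\mathbb E\hat F_{\rm loc}^{(T)}+\frac2n\sum_i\mathbb E\delta_i$.*

The proof is in Appendix A.

### 2.1 Generalization with general convex losses

The local training loss decays at the centralized rate on every graph. To state this, let
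$$\Phi_t=\hat F_{\rm loc}^{(t)}+\frac1{2\eta N}\langle W^{(t)},(I-A)W^{(t)}\rangle\ \ge\ \hat F_{\rm loc}^{(t)}.$$

**Lemma 2 (Training bounds).** *Let Assumptions 1, 2 and 4 hold, and let $0<\eta\le\theta/(2L)$. For every dataset:*

*(a) $\Phi_t$ is nonincreasing and $\eta\sum_{t<T}\Phi_t\le2R^2$. In particular, $\Phi_T\le 2R^2/(\eta T)$.*

*(b) $\|\bar w^{(T)}\|\le3R$, and $\|\bar w^{(t+1)}-\bar w^{(t)}\|\le\dfrac{6R}{\sqrt\theta\,(t+1)}$ for $t<T$.*

*(c) If also $\eta\le a/(2L)$, then $\eta\sum_{t<T}(A^{T-1-t})_{\ell\ell}\hat F_\ell(w_\ell^{(t)})\le2R^2$ for every $\ell$.*

**Theorem 3 (Test loss with convex losses).** *Let Assumptions 1–4 hold, and let $0<\eta\le a/(2L)$. Then*
$$\mathbb EF(\bar w^{(T)})\le\mathbb EF_{\rm loc}^{(T)}\le\frac{8R^2}{\eta T}+72\,Lc^2R^{4\alpha}\,\frac{(\eta T)^{2-2\alpha}}{n_T^{\,3-2\alpha}}.$$

With $n$ in place of $n_T$, this is the centralized bound of [11] for smooth losses, up to constants. The network need not even be connected. If $A$ is vertex-transitive, symmetry gives the same bound for each individual agent.

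The assumptions of [15] allow $a=0$. The next theorem covers that case.

**Theorem 4 (Test loss without self-weights).** *Let Assumptions 1–4 hold, and let $0<\eta\le(1-\lambda)/(4L)$. Then*
$$\mathbb EF(\bar w^{(T)})\le\frac{16R^2}{\eta T}+48\,Lc^2R^{4\alpha}\,\frac{(\eta T)^{2-2\alpha}}{n^{3-2\alpha}}+\frac{24LR^2}{mn}.$$

Lemma 2 and both theorems are proved in Appendix B.

**Remark 1 (Comparison with [15]).** The step sizes in [15, Lemma 2 and Theorem 3] satisfy
$$\eta L\le\frac{1-\lambda^2}{\sqrt{32(1+\lambda^2)}}\le\frac{1-\lambda}4,$$
so Theorem 4 covers all of them. Since $\frac1n\le\frac1{\eta T}+\frac{(\eta T)^{2-2\alpha}}{n^{3-2\alpha}}$, the last term of Theorem 4 is absorbed by the other two when $L,c$ are fixed and $R\ge1$. The consensus term therefore disappears, $\eta$ can be constant in $T$, and the bound holds at the last iterate. For the logistic loss, take $\alpha=1$ and $\varepsilon=1/T$. This gives (2) without the term $\eta^2$.

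### 2.2 Generalization with Lipschitz classification losses

We now specialize to linear classification, with the label absorbed into $x$. We call $\mathcal D$ **$\gamma$-separable** if there is a unit vector $w^\star$ such that $\|x\|\le1$ and $\langle w^\star,x\rangle\ge\gamma$ on its support.

**Assumption 5 (Classification loss).** $f(w,x)=\varphi(\langle w,x\rangle)$, where $\varphi$ is convex, 1-Lipschitz, 1-smooth and strictly decreasing to zero. With $\psi=-\varphi'$, there is a constant $K$ such that $\varphi(s)\le Ks\,\psi(s)$ for $s\ge1$.

The loss enters the rate through the unique positive solution $b$ of
$$b=\gamma^2\eta T\,\psi(b). \tag{4}$$
For the logistic loss, $K=2$ and $\psi(0)=1/2$. If $\gamma^2\eta T\ge1+e$, then $b\ge1$ and
$$\tfrac12\log(\gamma^2\eta T)\le b\le\log(\gamma^2\eta T).$$
The tails $(1+s)^{-\beta}$ and $e^{-(1+s)^\beta}$, extended linearly to $s<0$ and rescaled, satisfy Assumption 5 with $K=2/\beta$ for every $\beta>0$. For large $\gamma^2\eta T$ they have $b\asymp(\gamma^2\eta T)^{1/(2+\beta)}$ and $b\asymp\log^{1/\beta}(\gamma^2\eta T)$, respectively.

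**Theorem 5 (Test loss with classification losses).** *Let Assumptions 1 and 5 hold, and let $\mathcal D$ be $\gamma$-separable. If $0<\eta\le a/2$ and $b\ge1$, then*
$$\mathbb EF_{\rm loc}^{(T)}\le2(1+K)\,\frac{b^2}{\gamma^2\eta T}+48\sqrt{\frac{1+K}\theta}\;\frac b{\gamma^2n_T}.$$

The proof is in Appendix C.1. The second term is linear in $b$. This is consistent with the centralized lower bound of [12], whose hard loss grows quadratically and is not Lipschitz.

### 2.3 A matching lower bound

**Theorem 6 (Lower bound).** *Let Assumptions 1 and 5 hold. Suppose that $\gamma\le1/8$, $0<\eta\le a/2$, $b\ge1$ and $\gamma^2\tilde n_T\ge1$. Then there is a $\gamma$-separable distribution, in dimension at most $1+1/(32\gamma^2)$, for which*
$$\mathbb EF(\bar w^{(T)})\ge2^{-19}\,\psi(0)\Big(\frac{b^2}{\gamma^2\eta T}+\frac b{\gamma^2\tilde n_T}\Big).$$

The proof is in Appendix C.2. It uses rare examples that the model misclassifies until it has trained on them. An agent holding such an example fits it locally, and its gradient on that example then nearly vanishes. The example's total influence on the network is therefore limited by how fast the random walk escapes from that agent.

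**Corollary 7 (Worst-case test loss).** *Under the hypotheses of Theorem 6, let $\mathcal R$ be the supremum of $\mathbb EF(\bar w^{(T)})$, or of $\mathbb EF_{\rm loc}^{(T)}$, over $\gamma$-separable distributions in any dimension. The following hold with constants that depend only on $K$, $\psi(0)$ and $\theta$.*

*(a) If every power of $A$ has constant diagonal, then*
$$\mathcal R\asymp\frac{b^2}{\gamma^2\eta T}+\frac b{\gamma^2n_T},\qquad\text{where}\quad\frac1{n_T}=\frac1{nT}\sum_{t=0}^{T-1}\operatorname{tr}A^t .$$

*(b) For any $A$ with $\eta\le mb(1-\lambda)$, we have $\mathcal R\asymp\dfrac{b^2}{\gamma^2\eta T}+\dfrac b{\gamma^2n}$.*

*Proof.* Combine Theorems 5 and 6. In (a), $n_T=\tilde n_T$. In (b), use (3) and $\frac b{mT(1-\lambda)}\le\frac{b^2}{\eta T}$. ∎

**Remark 2 (The cost of the network).** The table evaluates $n_T$ for standard networks. The ring and the tori carry the lazy simple random walk, and the constants depend only on the dimension of the torus.

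| Network | Order of $1/n_T$ |
|---|---|
| Ring | $\frac1n+\frac1{m\sqrt T}$ |
| Two-dimensional torus | $\frac1n+\frac{\log(T+1)}{mT}$ |
| Torus of dimension at least three | $\frac1n+\frac1{mT}$ |
| $A=\lambda I+\frac{1-\lambda}N\mathbf 1\mathbf 1^\top$, $\lambda\ge\frac12$ | $\frac1n+\frac1m\min\{1,\frac1{T(1-\lambda)}\}$ |

On tori of dimension at least three, DGD has the centralized rate even with one sample per agent, although the spectral gap vanishes as $N$ grows.

On a ring, the term $1/(m\sqrt T)$ dominates when $(mb/\eta)^2\ll T\ll N^2$, and the centralized rate then fails. Having $m\ge N$ restores it for all $T$, since $\frac1{m\sqrt T}\le\frac N{mT}+\frac1n$. The spectral-gap bound in (3) would ask for $m$ of order $N^2$.

The last row shows that (3) cannot be improved in terms of $\lambda$ alone once $T\ge1/(1-\lambda)$.

## 3 CONCLUSIONS

On separable data, the consensus error need not appear in the test loss of DGD. The network acts instead by reducing the sample size from $n$ to $n_T$. For Lipschitz classification losses this description is exact up to constants on vertex-transitive networks, and on all networks with positive self-weights when $\eta\le mb(1-\lambda)$.

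Some questions remain open. On irregular graphs outside that regime, our two bounds can differ by the factor $\tilde n_T/n_T$. We do not know whether Theorem 3 is tight for $\alpha<1$. Our bounds are in expectation, and they do not cover non-smooth losses such as the exponential loss.

## APPENDIX

Appendix A proves Lemma 1, Appendix B the results of Section 2.1, and Appendix C those of Sections 2.2 and 2.3. Appendix D contains the estimates of $n_T$.

We use the following standard facts about a nonnegative, convex, $L$-smooth function $h$ [5, 7].

- **(F1)** $\|\nabla h(w)\|^2\le2Lh(w)$. With smoothness and Young's inequality, this gives $h(v)\le2h(w)+L\|v-w\|^2$.
- **(F2)** $\langle\nabla h(v)-\nabla h(w),v-w\rangle\ge\frac1L\|\nabla h(v)-\nabla h(w)\|^2$. Hence $w\mapsto w-s\nabla h(w)$ is nonexpansive for $0\le s\le2/L$.

We write $\mathbf 1_\ell\in\mathbb R^N$ for the indicator vector of agent $\ell$. Inequalities between vectors in $\mathbb R^N$ are entrywise.

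## A Proof of Lemma 1

Fix $i$ and let $\ell=\ell(i)$. The subscript $\neg i$ refers to the run in which the term $f(\cdot,x_i)$ is deleted from $\hat F_\ell$, keeping the factor $1/m$. That run is independent of $x_i$.

By (F2), each map $\mathcal T_k(w)=w-\frac\eta{A_{kk}}\nabla\hat F_{k,\neg i}(w)$ is nonexpansive. The update (1) can be written as
$$w_k^{(t+1)}=A_{kk}\mathcal T_k(w_k^{(t)})+\sum_{k'\ne k}A_{kk'}w_{k'}^{(t)}-\mathbb 1\{k=\ell\}\frac\eta m\nabla f(w_\ell^{(t)},x_i).$$
The deleted run satisfies the same equation without the last term. So the distances $d_k^{(t)}=\|w_k^{(t)}-w_{k,\neg i}^{(t)}\|$ obey
$$d^{(t+1)}\le Ad^{(t)}+\frac\eta m\|\nabla f(w_\ell^{(t)},x_i)\|\,\mathbf 1_\ell,\qquad d^{(0)}=0.$$
Unrolling and reading off coordinate $\ell$ gives $d_\ell^{(T)}\le\delta_i$.

Now let $w,w'$ be any random vectors such that $w'$ is independent of $x_i$. Then $\mathbb EF(w')=\mathbb Ef(w',x_i)$. Applying (F1) to $F$ and then to $f(\cdot,x_i)$, as in [11], gives
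$$\mathbb EF(w)\le4\,\mathbb Ef(w,x_i)+3L\,\mathbb E\|w-w'\|^2. \tag{5}$$
In the 1-Lipschitz case, the same two steps give $\mathbb EF(w)\le\mathbb Ef(w,x_i)+2\,\mathbb E\|w-w'\|$. Take $w=w_\ell^{(T)}$ and $w'=w_{\ell,\neg i}^{(T)}$, and average over $i$. ∎

## B Proofs for Section 2.1

### B.1 Proof of Lemma 2

DGD is GD with step size $\eta$ on the nonnegative convex function
$$\Psi(W)=\sum_\ell\hat F_\ell(w_\ell)+\frac1{2\eta}\langle W,(I-A)W\rangle .$$
We have $\Psi_t:=\Psi(W^{(t)})=N\Phi_t$. The smoothness constant $L'$ of $\Psi$ satisfies $\eta L'\le\eta L+1-\lambda_N\le2-\theta/2$.

Put $V_t=W^{(t+1)}-W^{(t)}$. By (F2), $\|V_t\|$ is nonincreasing. By smoothness,
$$\|V_t\|^2\le\frac{4\eta}\theta(\Psi_t-\Psi_{t+1}). \tag{6}$$
In particular, $\Phi_t$ is nonincreasing.

Write $\rho=\rho(\varepsilon)$ and take $u$ from Assumption 4. By (F1),
$$\|V_0\|^2\le2\eta^2L\Psi_0\le\eta\Psi_0,\qquad\Psi_0\le N(2\varepsilon+L\rho^2).$$
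Monotonicity of $\|V_t\|$ and (6) now give
$$\sum_{t<T}\|V_t\|^2\le\min\Big\{T,\frac4\theta\Big\}\,\eta\Psi_0\le N(2\eta T\varepsilon+2\rho^2)=2NR^2 .$$

Let $U$ have all rows equal to $u$, so that $\Psi(U)\le N\varepsilon$. By convexity,
$$\|W^{(t+1)}-U\|^2\le\|W^{(t)}-U\|^2-2\eta(\Psi_t-N\varepsilon)+\|V_t\|^2 .$$
Summing over $t<T$ yields
$$\|W^{(T)}-U\|^2+2\eta\sum_{t<T}\Psi_t\le4NR^2 .$$
This proves (a). It also gives $\|\bar w^{(T)}\|\le\rho+2R\le3R$.

For $t<T$, let $s=\lfloor t/2\rfloor$. By (6) and (a),
$$(t-s+1)\|V_t\|^2\le\frac{4\eta}\theta\Psi_s\le\frac{8NR^2}{\theta(s+1)}.$$
Both $s+1$ and $t-s+1$ are at least $(t+1)/2$. Since $\|\bar w^{(t+1)}-\bar w^{(t)}\|\le\|V_t\|/\sqrt N$, part (b) follows.

For (c), let $D_\ell^{(t)}=\|w_\ell^{(t)}-u\|^2$ and $g=\nabla\hat F_\ell(w_\ell^{(t)})$. The point $w_\ell^{(t+1)}$ is a convex combination of $w_\ell^{(t)}-\frac\eta{A_{\ell\ell}}g$ and the points $w_k^{(t)}$, $k\neq \ell$, with weights $A_{\ell\ell}$ and $A_{\ell k}$. Jensen's inequality, convexity of $\hat F_\ell$ and (F1) give
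$$\begin{aligned}D_\ell^{(t+1)}&\le(AD^{(t)})_\ell-2\eta\langle g,w_\ell^{(t)}-u\rangle+\frac{\eta^2}{A_{\ell\ell}}\|g\|^2\\&\le(AD^{(t)})_\ell-\eta\hat F_\ell(w_\ell^{(t)})+2\eta\varepsilon .\end{aligned}$$
Unrolling and using $D_\ell^{(T)}\ge0$, we get
$$\eta\sum_{t<T}\sum_k(A^{T-1-t})_{\ell k}\hat F_k(w_k^{(t)})\le\rho^2+2\eta T\varepsilon\le 2R^2.$$
Keep only the terms with $k=\ell$. ∎

### B.2 Proof of Theorem 3

We first record a summation bound.

**Lemma 8.** *Suppose that $h_t\ge0$, $\sum_{t<T}h_t\le B_1$, and $h_t\le B_2/(t+1)$ for $t<T$. Then*
$$\frac1m\sum_{t<T}\pi_{T-1-t}\,h_t\le\frac{4B_1+2B_2}{n_T}.$$

*Proof.* Let $\Gamma=\sum_{t<T}\pi_t=mT/n_T$. The terms with $t+1\ge T/2$ sum to at most $2B_2\Gamma/T$.

For the other terms, $s=T-1-t$ exceeds $T/2$. The spectrum of $A$ lies in $[-1,1]$, so $\pi_s\le\pi_{s'}$ for every even $s'\in[0,s]$. There are more than $T/4$ such $s'$, and hence $\pi_s\le4\Gamma/T$. These terms therefore sum to at most $4B_1\Gamma/T$. ∎

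For $\ell=\ell(i)$, put
$$Q_i=\frac\eta m\sum_{t<T}(A^{T-1-t})_{\ell\ell}\,f(w_\ell^{(t)},x_i).$$
Since $f(w,x_i)\le m\hat F_\ell(w)$, Lemma 2(c) gives $Q_i\le2R^2$. By Lemma 2(a), Lemma 8 applies to $h_t=\eta\Phi_t$ with $B_1=B_2=2R^2$. Thus
$$\frac1n\sum_iQ_i\le\frac1m\sum_{t<T}\pi_{T-1-t}\,\eta\Phi_t\le\frac{12R^2}{n_T}.$$

The weights $\frac\eta m(A^{T-1-t})_{\ell\ell}$ sum to at most $\eta T/n_T$. Assumption 3 and Hölder's inequality therefore give $\delta_i\le c\,(\eta T/n_T)^{1-\alpha}Q_i^\alpha$. Using $Q_i^{2\alpha}\le(2R^2)^{2\alpha-1}Q_i$, we obtain
$$\frac1n\sum_i\delta_i^2\le24\,c^2R^{4\alpha}\frac{(\eta T)^{2-2\alpha}}{n_T^{3-2\alpha}}.$$
Substitute this and $\hat F_{\rm loc}^{(T)}\le2R^2/(\eta T)$ into Lemma 1. ∎

### B.3 Proof of Theorem 4

Put $\kappa=1-\lambda$. Then $\eta L\le\kappa/4\le\theta/4$, so Lemma 2(a) applies. For a matrix $X$, let $X^\perp$ be $X$ with its mean row subtracted from every row.

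**Stability.** Fix $i$ and $\ell=\ell(i)$, and let $\Delta_t=W^{(t)}-W_{\neg i}^{(t)}$. Let $H_t$ have rows $\nabla\hat F_{k,\neg i}(w_k^{(t)})-\nabla\hat F_{k,\neg i}(w_{k,\neg i}^{(t)})$, and put $Z_t=A\Delta_t-\eta H_t$. The matrices $\Delta_{t+1}$ and $Z_t$ differ only in row $\ell$, by a vector of norm
$$s_t=\frac\eta m\|\nabla f(w_\ell^{(t)},x_i)\|.$$

By (F2) and Young's inequality,
$$-2\eta\langle A\Delta_t,H_t\rangle=-2\eta\langle\Delta_t,H_t\rangle+2\eta\langle(I-A)\Delta_t,H_t\rangle\le-\frac\eta L\|H_t\|^2+\eta L\|(I-A)\Delta_t\|^2 .$$
For $j\ge2$ we have $\lambda_j^2+\eta L(1-\lambda_j)^2\le\lambda^2+\frac{1-\lambda^2}2\le1-\frac\kappa2$. Therefore
$$\|Z_t\|^2\le\|\Delta_t\|^2-\frac\kappa2\|\Delta_t^\perp\|^2-\frac\eta{2L}\|H_t\|^2 .$$
Row $\ell$ of $Z_t$ has norm at most $\|\Delta_t\|/\sqrt N+\|\Delta_t^\perp\|+\eta\|H_t\|$. Expand $\|\Delta_{t+1}\|^2$ and use Young's inequality twice to absorb the two negative terms. This gives
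$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2+\frac{2s_t\|\Delta_t\|}{\sqrt N}+\Big(\frac2\kappa+2\eta L+1\Big)s_t^2 ,$$
and the last coefficient is at most $4/\kappa$.

Let $M_i=\max_{t\le T}\|\Delta_t\|/\sqrt N$, so that $\|\bar w^{(T)}-\bar w_{\neg i}^{(T)}\|\le M_i$. Summing over $t$ gives $M_i^2\le\frac{2M_i}N\sum_ts_t+\frac4{\kappa N}\sum_ts_t^2$. Hence
$$M_i^2\le4\Big(\frac1N\sum_{t<T}s_t\Big)^2+\frac8{\kappa N}\sum_{t<T}s_t^2 .$$

Put $P_i=\frac\eta n\sum_{t<T}f(w_\ell^{(t)},x_i)$. Lemma 2(a) gives $\sum_iP_i\le2R^2$, and so $\sum_iP_i^{2\alpha}\le4R^{4\alpha}$. By Hölder's inequality, $\frac1N\sum_ts_t\le c(\eta T/n)^{1-\alpha}P_i^\alpha$. By (F1) and Lemma 2(a), the average over $i$ of $\sum_ts_t^2$ is at most $4\eta LR^2/m^2$. Since $\eta L\le\kappa/4$,
$$\frac1n\sum_iM_i^2\le16\,c^2R^{4\alpha}\frac{(\eta T)^{2-2\alpha}}{n^{3-2\alpha}}+\frac{8R^2}{mn}.$$

**Training loss.** We have $\kappa\|W^\perp\|^2\le\langle W,(I-A)W\rangle$ for every $W$. Together with (F1), this gives
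$$\frac1n\sum_if(\bar w^{(T)},x_i)\le2\hat F_{\rm loc}^{(T)}+\frac LN\|(W^{(T)})^\perp\|^2\le2\Phi_T\le\frac{4R^2}{\eta T}.$$
Apply (5) with $w=\bar w^{(T)}$ and $w'=\bar w_{\neg i}^{(T)}$, and average over $i$. ∎

## C Proofs for Sections 2.2 and 2.3

### C.1 Proof of Theorem 5

The loss $f(\cdot,x)$ is 1-smooth and 1-Lipschitz. Take $\varepsilon=\varphi(b)$ and $u=(b/\gamma)w^\star$. By (4) and Assumption 5, $\eta T\varphi(b)\le Kb^2/\gamma^2$. So $R^2\le(1+K)b^2/\gamma^2$.

Let $h_t=\frac\eta n\sum_i\psi(\langle w_{\ell(i)}^{(t)},x_i\rangle)$. Averaging (1) over the agents and using separability,
$$\langle\bar w^{(t+1)}-\bar w^{(t)},w^\star\rangle\ge\gamma h_t .$$
By Lemma 2(b), Lemma 8 applies with $B_1=3R/\gamma$ and $B_2=6R/(\sqrt\theta\gamma)$. Since $\|\nabla f(w,x)\|\le\psi(\langle w,x\rangle)$,
$$\frac1n\sum_i\delta_i\le\frac1m\sum_{t<T}\pi_{T-1-t}h_t\le\frac{24R}{\sqrt\theta\,\gamma n_T}.$$
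Lemma 1 and Lemma 2(a) now give
$$\mathbb EF_{\rm loc}^{(T)}\le\frac{2R^2}{\eta T}+\frac{48R}{\sqrt\theta\gamma n_T}.$$
Substituting the bound on $R$ proves the claim. ∎

### C.2 Proof of Theorem 6

**The distribution.** Let $r=\lfloor1/(32\gamma^2)\rfloor$, so that $r\ge1/(64\gamma^2)$. Let $e_0,\dots,e_r$ be orthonormal, and set
$$\xi_0=2\gamma e_0,\qquad\xi_j=-2\gamma e_0+\tfrac12e_j\quad(1\le j\le r).$$
Each $\xi_j$ with $j\ge1$ has probability
$$p=\min\Big\{\frac{\gamma^2}6,\ \max\Big\{\frac b{3\eta T},\frac1{384\,\tilde n_T}\Big\}\Big\},$$
and $\xi_0$ has probability $1-rp\ge3/4$.

All these points have norm at most one. The vector $v=\frac1{2\gamma}e_0+4\sum_{j\ge1}e_j$ has inner product 1 with each of them, and $\|v\|^2\le1/\gamma^2$. So the distribution is $\gamma$-separable.

Define vectors $y^{(t)},z_j^{(t)},Y^{(t)}\in\mathbb R^N$ by
$$y_\ell^{(t)}=2\gamma\langle w_\ell^{(t)},e_0\rangle,\qquad z_{j,\ell}^{(t)}=\tfrac12\langle w_\ell^{(t)},e_j\rangle,\qquad Y^{(t)}=y^{(t)}+16\gamma^2\sum_{j\ge1}z_j^{(t)}.$$
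Agent $\ell$ has margin $y_\ell$ on $\xi_0$ and margin $z_{j,\ell}-y_\ell$ on $\xi_j$. From (1),
$$z_j^{(t+1)}=Az_j^{(t)}+\sum_{i:x_i=\xi_j}s_{i,t}\mathbf 1_{\ell(i)},\qquad s_{i,t}=\frac\eta{4m}\psi\big(z_{j,\ell(i)}^{(t)}-y_{\ell(i)}^{(t)}\big), \tag{7}$$
$$Y^{(t+1)}=AY^{(t)}+\frac{4\gamma^2\eta}m\sum_{i:x_i=\xi_0}\psi\big(y_{\ell(i)}^{(t)}\big)\mathbf 1_{\ell(i)}. \tag{8}$$
Hence $z_j^{(t)}\ge0$, $Y^{(t)}\ge0$ and $y^{(t)}\le Y^{(t)}$. Moreover, $\bar Y^{(t)}$ is nondecreasing in $t$.

**Step 1: $\mathbb E\bar Y^{(T)}\ge b/4$.** Suppose not. Markov's inequality then gives $\frac1N\sum_\ell\mathbb P(y_\ell^{(t)}>b)\le1/4$ for every $t\le T$. Therefore
$$\frac1n\sum_i\mathbb P\big(x_i=\xi_0,\ y_{\ell(i)}^{(t)}\le b\big)\ge\frac12 .$$
Since $\psi$ is nonincreasing, (8) and (4) yield $\mathbb E\bar Y^{(T)}\ge2\gamma^2\eta T\psi(b)=2b$. This is a contradiction.

**Step 2: $y_\ell^{(t)}\le6b$ for all $\ell$ and $t\le T$.** The rare examples only decrease $y$, so
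$$y_\ell^{(t+1)}\le(Ay^{(t)})_\ell+4\gamma^2\eta\,\psi(y_\ell^{(t)}).$$
We show by induction that $y_\ell^{(t)}\le C_t:=2b+4\gamma^2\eta\psi(b)\,t$ for all $\ell$. If $y_\ell^{(t)}\ge b$, the inductive step is immediate. Otherwise $(Ay^{(t)})_\ell\le C_t-A_{\ell\ell}b$, while the added term is at most $4\gamma^2\eta\le a\le A_{\ell\ell}b$. Finally, $C_T=6b$ by (4).

**Step 3: the influence of one rare sample.** Let $x_i=\xi_j$ with $j\ge1$, and let $\ell=\ell(i)$. We claim that
$$\sum_{t<T}s_{i,t}\le\min\Big\{\frac{\eta T}{4m},\ \frac{16bT}{G_\ell}+\frac b{4m\gamma^2}\Big\}. \tag{9}$$
The first bound holds because $\psi\le1$.

For the second, call a time $t<T$ *active* if $z_{j,\ell}^{(t)}\le7b$. At an inactive time, Step 2 shows that the margin exceeds $b$. So the inactive times contribute at most $\frac{\eta T}{4m}\psi(b)=\frac b{4m\gamma^2}$.

Let $\sigma_t=s_{i,t}$ at active times, and let $\sigma_t=0$ at all other $t\ge0$. Define
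$$q^{(0)}=0,\qquad q^{(t+1)}=Aq^{(t)}+\sigma_t\mathbf 1_\ell .$$
Comparison with (7) gives $q^{(t)}\le z_j^{(t)}$ for $t\le T$. Thus $\sigma_t>0$ implies $q_\ell^{(t)}\le7b$. Also, $\sigma_t\le\eta/4\le A_{\ell\ell}b$.

By induction, all entries of $q^{(t)}$ are at most $8b$ for every $t$. Indeed, averaging preserves this bound, and when $\sigma_t>0$,
$$q_\ell^{(t+1)}\le7bA_{\ell\ell}+8b(1-A_{\ell\ell})+A_{\ell\ell}b=8b .$$
Summing up to time $2T$, we find
$$16bT\ge\sum_{t=1}^{2T}q_\ell^{(t)}=\sum_{t<T}\sigma_t\sum_{k=0}^{2T-1-t}(A^k)_{\ell\ell}\ge G_\ell\sum_{t<T}\sigma_t .$$
This proves (9).

**Step 4: conclusion.** By (7), $\bar z_j^{(T)}=\frac1N\sum_{i:x_i=\xi_j}\sum_{t<T}s_{i,t}$. The right side of (9) is deterministic, and $\mathbb P(x_i=\xi_j)=p$. Therefore
$$\mathbb E\bar z_j^{(T)}\le\min\Big\{\frac{p\eta T}4,\ 16bp\,\tilde n_T+\frac{pb}{4\gamma^2}\Big\}\le\frac b{12},$$
where the last inequality follows from the choice of $p$.

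By convexity, $\varphi(s)\ge-\psi(0)s$ for every $s$. Hence
$$F(\bar w^{(T)})\ge p\,\psi(0)\sum_{j\ge1}\big(\bar y^{(T)}-\bar z_j^{(T)}\big)=p\,\psi(0)\Big(r\bar Y^{(T)}-(1+16\gamma^2r)\sum_{j\ge1}\bar z_j^{(T)}\Big).$$
Since $16\gamma^2r\le1/2$, Step 1 and the bound on $\mathbb E\bar z_j^{(T)}$ give
$$\mathbb EF(\bar w^{(T)})\ge\frac{rp\,\psi(0)\,b}8 .$$
Finally, $b/(\gamma^2\eta T)=\psi(b)\le1$ and $\gamma^2\tilde n_T\ge1$. Thus
$$rp\ge\frac1{64\cdot768}\Big(\frac b{\gamma^2\eta T}+\frac1{\gamma^2\tilde n_T}\Big).$$
The theorem follows because $8\cdot64\cdot768<2^{19}$. ∎

## D Auxiliary results

**Proof of (3).** The spectral theorem gives
$$(A^t)_{\ell\ell}=\frac1N+\sum_{j\ge2}\omega_{j\ell}\lambda_j^t,\qquad\omega_{j\ell}\ge0,\quad\sum_{j\ge2}\omega_{j\ell}\le1 .$$
Hence $\pi_t\le\frac1N+\lambda^t$, which proves the second part of (3). Since $\sum_{t<T}\mu^t\ge0$ for every $\mu\in[-1,1]$, we also have $T/N\le G_\ell\le\sum_{t<T}\pi_t\le T$. This proves the first part. ∎

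**The table in Remark 2.** On the torus $\mathbb Z_k^D$ with $N=k^D$, the lazy simple random walk has eigenvalues $\lambda_\nu=\frac1D\sum_{j=1}^D\cos^2(\pi\nu_j/k)$, indexed by $\nu\in\mathbb Z^D\cap(-k/2,k/2]^D$ (see [4, Chapter 12]). They are nonnegative and satisfy $1-\lambda_\nu\asymp\|\nu\|^2/k^2$.

We have $\pi_t=\frac1N\sum_\nu\lambda_\nu^t$. For an upper bound, use $\lambda_\nu^t\le e^{-t(1-\lambda_\nu)}$ and sum the Gaussian. For a lower bound, keep only the $\nu$ with $\|\nu\|$ below a small multiple of $k/\sqrt{t+1}$. Together these give
$$\pi_t\asymp\frac1N+(t+1)^{-D/2}.$$
Summing over $t<T$ gives the first three rows. For the last row, $\pi_t=\frac1N+(1-\frac1N)\lambda^t$. ∎
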